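# Entropy of Sparse Random Graphs With Hidden Vertex-Names, and the Limits of Local Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give $N$ vertices independent random names of length about $\beta\log N$, join vertices with similar names so that the mean degree tends to a constant $\alpha$, and erase the names. We show that the remaining graph has entropy $\sim cN\log N$, and we find $c$, in two cases: the binary Hamming-distance model of Aldous and Ross, under their upper bound on $\beta$, and the random geometric graph on the sphere. The rate has the Erdős–Rényi value $\alpha/2$ up to a Kesten–Stigum threshold and is strictly smaller beyond it.

Aldous and Ross asked whether entropy rates can be obtained from the entropies of bounded neighborhoods. For the binary Hamming model with names visible and vertices numbered, we identify the best universally valid bound of this kind. It is sharp if and only if the model is at or below the same threshold. For the sphere, with known parameters, we give a polynomial-time lossless code whose rate is within any fixed $\eta>0$ of $c$.

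## 1 Introduction

Aldous and Ross [2] proposed a setting for the theory of graph compression. A graph has $N$ vertices and $O(N)$ edges, and each vertex carries a name of length $O(\log N)$. Natural models have entropy $\sim cN\log N$, and $c$ is called the *entropy rate*.

Their paper computes $c$ for several models and ends with two general questions. The first is how to measure the dependence between names and graph structure. The second is whether $c$ has a local upper bound, formed from entropies of bounded neighborhoods, which is an equality in the absence of long-range dependence. Both questions lead to one quantity: the entropy of the graph after its names have been erased. This cannot be written as a sum over edges, because erasing the names makes the edges dependent.

**Entropy rates.** Section 4 bounds this entropy above and below by mutual informations on Poisson Galton–Watson trees, for a class of locally tree-like models with independent names. Section 5 shows that the bounds meet in two examples. For the random geometric graph of mean degree $\alpha$ on the sphere in dimension $L\sim\beta\log N$, the answer is
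$$c=\frac\alpha2+\frac\beta4\int_0^\alpha \mathbb E\log\big(1-\rho^2\,m(a)\,m'(a)\big)\,da,\qquad \rho^2=1-e^{-2/\beta}.$$
Here $m(a),m'(a)$ are independent copies of the largest solution of the distributional equation (9). In particular, $c<\alpha/2$ exactly when $\alpha\rho^2>1$. There is a similar formula for the binary Hamming model. Its threshold is $\alpha\theta^2=1$, where $\theta$ is the correlation of letters across an edge.

**Local bounds.** Section 6 gives a local upper bound valid for every model in the setting. Now take the binary Hamming model with visible names and numbered vertices. The bound exceeds the true rate by exactly the amount $\Delta$ by which the names-erased rate falls short of $\alpha/2$. No local bound does better, because there is a second model with the same neighborhood entropies, to leading order, whose rate is larger by $\Delta$. So the equality hoped for in [2] can fail even when the names are independent and the edges are conditionally independent.

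**Compression.** Section 7 shows that the rate for the sphere can be approached in polynomial time by an encoder that knows the parameters and sees only the graph.

Section 2 is an informal discussion, Section 3 collects preliminaries, and Section 8 lists open problems.

## 2 Remarks on hidden names

### 2.1 Why there is a transition

Imagine transmitting the edges in random order. An edge is cheap if the earlier edges say something about the names of its endpoints. Near a typical vertex the graph is a tree, and each coordinate of the names behaves like a Markov chain on that tree. When the mean degree of the transmitted graph passes the reconstruction threshold, each coordinate begins to supply a constant amount of information about each new edge. There are order $\log N$ coordinates, so the saving affects the leading term of the entropy.

The same saving defeats local bounds. A graph can support names with the right local statistics after giving up only $o(N\log N)$ of its entropy. The Hamming graph gives up $\Delta N\log N$, and neighborhood entropies cannot tell the two situations apart. Thus $\Delta$ is one interpretable measure of the dependence in the first question: it is the compressibility that the names leave behind in the graph.

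### 2.2 Related work

For marks from a fixed alphabet, Bordenave and Caputo [6] and Delgosha and Anantharam [8] developed a local theory of entropy and universal compression. It concerns the term of order $N$.

The entropy of geometric graphs has been studied for fixed dimension and connection range [22], for sparse graphs in dimension one [20], and for fixed $N$ as the dimension grows [4]. At constant mean degree, the spherical graph is indistinguishable from Erdős–Rényi once the dimension exceeds a large power of $\log N$ [16]. Mao and Zhang [17] showed by counting entropy that the latent inner products cannot be estimated consistently when the dimension is at least of order $N\mathcal E(p)$, where $p$ is the edge density and $\mathcal E$ is binary entropy. Here that order is $\log N$. The recovery guarantees of Fernandez and Zhu [10] need mean degree at least of order $\log N$. Embeddings are used for compression in practice [7]. We know of no earlier determination of the rates found here.

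The closest work in method is that of Abbe, Cornacchia, Gu and Polyanskiy [1], who bounded the entropy of a two-community block model by two tree quantities. Yu and Polyanskiy [24] proved that those quantities agree, and we use their theorem for the Hamming model. Differentiating an entropy in an erasure parameter is familiar from coding theory [19]. Our local bound uses Kieffer's random past [14], which Austin and Podder [3] applied to sparse graphs.

The convex program in Section 7 borrows from the local statistics programs of [5] and the norm constraint of [12]. Its analysis bounds overfitting by mutual information, as in [23].

## 3 Technical background

Logarithms are natural. We write $\mathrm{ent}$, $I$ and $D$ for entropy, mutual information and relative entropy, and conditional entropies are averaged. Write $\mathcal E(p)$ for the entropy of a Bernoulli($p$) variable, and $\mathrm{PGW}(a)$ for the Galton–Watson tree with Poisson($a$) offspring.

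**General model.** Fix $\alpha>0$. For each $N$ take a standard probability space $(\Omega,\pi)$ and a symmetric kernel $K:\Omega^2\to[0,N/\alpha]$ with $\int K(x,y)\,\pi(dy)=1$ for all $x$. The names $X_1,\dots,X_N$ are independent with law $\pi$. Given the names, each pair $ij$ is an edge independently with probability $\alpha K(X_i,X_j)/N$. Write $\mathcal G_N$ for the resulting graph on $\{1,\dots,N\}$, *without* the names.

Let $(Y_j)$ be the stationary chain with transition density $K$. We assume, for a constant $C$ and some $L=L_N\to\infty$, that
$$K\le e^{CL},\qquad \mathbb E\,K(Y_0,Y_j)=o(N)\quad\text{for each fixed } j\ge2. \tag{1}$$

For $0<a\le\alpha$, obtain $\mathcal G^a$ by keeping each edge with probability $a/\alpha$, and put $\kappa=aK/N$. For a forest $F$ with $e(F)$ edges, define the probability measure
$$\mu_F(dx)=\prod_{ij\in F}K(x_i,x_j)\prod_{i\in F}\pi(dx_i).$$
A given forest lies in $\mathcal G^a$ with probability $c_F:=(a/N)^{e(F)}$. Any $k$ vertices of the ball $B_r(v)$ lie in a subtree through $v$ with at most $kr$ edges. Counting such subtrees shows that every moment of $|B_r(v)|$ is bounded in $N$.

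Given a set $F^\circ$ of *interior* vertices of $F$, let $A_F$ be the event that $F$ is an induced subgraph of $\mathcal G^a$ and no interior vertex has a neighbor outside $F$. Let $w(x)$ be the product of $1-\kappa(x_i,x_j)$ over the pairs that $A_F$ forbids. Then
$$\mathbb P(A_F,\ X\in dx)=c_F\,w(x)\,\mu_F(dx_F)\,\pi^{\otimes}(dx_{\rm out}), \tag{2}$$
where $x_{\rm out}$ lists the names outside $F$.

**Lemma 1.** *For $F$ of fixed shape, $\bar w(x_F):=\int w\,\pi^\otimes(dx_{\rm out})$ tends to $e^{-a|F^\circ|}$ in $\mu_F$-probability.*

**Proof.** By (1), $\kappa(x_i,x_j)$ has mean $o(1)$ for non-adjacent $i,j\in F$. For $i,j$ at distance $k\ge1$, the quantity $N\int\kappa(x_i,z)\kappa(x_j,z)\,\pi(dz)$ has mean $a^2\,\mathbb EK(Y_0,Y_{k+1})/N=o(1)$. For $i,j$ in different components its mean is $a^2/N$. By inclusion–exclusion, an outside vertex is joined to $F^\circ$ with conditional probability $(a|F^\circ|+o_{\mathbb P}(1))/N$. These events are independent given $x_F$. ∎

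We record two consequences.

* **(L1)** Balls in $\mathcal G^a$ converge in law to those of $\mathrm{PGW}(a)$. If a fixed path is conditioned to be present, asymptotically independent $\mathrm{PGW}(a)$ trees hang from its vertices. Given $A_F$, the law of $X_F$ is within $o(1)$ of $\mu_F$ in total variation.
* **(L2)** Given $A_F$, the names have bounded density with respect to $\mu_F\otimes\pi^\otimes$, so $I(X_F;X_{\rm out}\mid A_F)=O(1)$. Given $A_F$ and the names, the law of the graph does not depend on the interior names.

## 4 A general estimate

Join the roots of two independent $\mathrm{PGW}(a)$ trees by an edge, cut both trees at depth $r$, and assign names according to $\mu_F$. Keep each depth-$r$ vertex with probability $\varepsilon$, obtaining sets $U,U'$ on the two sides. Define
$$J_{r,\varepsilon}(a)=\mathbb E\,I(X_U;X_{U'}),$$
where the expectation is over the trees and the sets. By data processing, each of these mutual informations is at most $CL$. Also put
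$$\mathrm{Def}_N=\binom N2\mathcal E(\alpha/N)-\mathrm{ent}(\mathcal G_N).$$
This is the relative entropy of $\mathcal G_N$ with respect to the Erdős–Rényi graph.

**Theorem 2.** *Assume (1). There is $C'=C'(\alpha,C)$ such that, for fixed $r\ge1$ and $0<\varepsilon<1$,*
$$\frac12\int_0^\alpha J_{r,\varepsilon}(a)\,da-C'\varepsilon L-o(L)\ \le\ \frac{\mathrm{Def}_N}N\ \le\ \frac12\int_0^\alpha J_{r,1}(a)\,da+o(L).$$

**Proof.** *An exact identity.* Take any random graph, and let $p_s$ be its law after each edge is kept with probability $s\in(0,1)$. Then
$$s\,\partial_sp_s(g)=e(g)\,p_s(g)-\sum_{e\notin g}p_s(g+e),$$
and therefore
$$s\,\partial_s\,\mathrm{ent}(p_s)=\sum_gp_s(g)\sum_{e\in g}\log\frac{p_s(g-e)}{p_s(g)}.$$

Apply this to $\mathcal G_N$ given the names $X_R$ of a fixed, possibly empty, vertex set $R$, with $s=a/\alpha$. Let $D_e(a)$ be the relative entropy of the law of $(\mathcal G^a-e,X_R)$ given $e\in\mathcal G^a$, with respect to its law given $e\notin\mathcal G^a$. By Bayes' rule, the mean contribution of the pair $e$ to the last sum is
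$$\frac aN\Big[\log\frac{1-a/N}{a/N}-D_e(a)\Big].$$
Integrating,
$$\mathrm{ent}(\mathcal G_N\mid X_R)=\binom N2\mathcal E(\alpha/N)-\frac1N\sum_e\int_0^\alpha D_e(a)\,da. \tag{3}$$

Fix $a<\alpha$ and $e=12$, and put $C_a=\log\frac\alpha{\alpha-a}$. Let $\mathbb P$ be the law of $(\mathcal G^a-e,X)$, and let $\mathbb P_1,\mathbb P_0$ be its laws given that $e$ is present or absent. Then
$$d\mathbb P_1=K(X_1,X_2)\,d\mathbb P,\qquad e^{-C_a}\,\mathbb P\le\mathbb P_0\le2\,\mathbb P .$$
So we may replace $\mathbb P_0$ by $\mathbb P$ in $D_e(a)$, at a cost of at most $C_a+\log2$. In particular $0\le D_e(a)\le CL+C_a$. Since $C_a$ is integrable, it is enough to estimate $D_e(a)$ for each fixed $a$.

*The local term.* Let $F$ consist of disjoint trees of depth at most $r$ rooted at $1$ and $2$, with the vertices of depth less than $r$ as interior. Let $F^+=F+e$. In this proof $A_F$ refers to $\mathcal G^a-e$. Thus (2) holds under $\mathbb P$ with $\mu_F$, and under $\mathbb P_1$ with $\mu_{F^+}$, with the same $c_F$ and with the weight $w$ of $F^+$.

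Restrict $F$ to a finite list of shapes whose total limiting probability is at least $1-\eta$. Note that $\sum_Fc_F=O(1)$.

For sets $U,U'$ of depth-$r$ vertices on the two sides, let $g_1,g_0$ be the densities of $(x_U,x_{U'})$ under $\mu_{F^+}$ and $\mu_F$. Put $\iota=\log(g_1/g_0)$. Under $\mu_{F^+}$ we have $\iota\le CL$, $\mathbb E\iota^-\le1$ and $\mathbb E\iota=I(X_U;X_{U'})$. Lemma 1 gives
$$\mathbb E_{\mu_{F^+}}[\bar w\,\iota]=e^{-a|F^\circ|}\,I(X_U;X_{U'})+o(L). \tag{4}$$
The sum of $c_Fe^{-a|F^\circ|}$ over the labelings of a shape tends to its Galton–Watson probability.

*Upper bound.* Take $R=\emptyset$, and let $U,U'$ contain all depth-$r$ vertices. Relative entropy can only increase if on each $A_F$ we reveal all non-interior names. The complement of $\bigcup A_F$ contributes at most $(\eta+o(1))CL$.

On $A_F$, the remaining edges have the same conditional law under $\mathbb P_1$ and $\mathbb P$. The revealed names have densities $c_Fg_1w_1$ and $c_Fg_0w_0$. Here $w_1,w_0$ are the conditional means of $w$ given those names, under $\mu_{F^+}\otimes\pi^\otimes$ and $\mu_F\otimes\pi^\otimes$. Since $w_1\le1$, the event $A_F$ contributes at most
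$$c_F\Big(\mathbb E_{\mu_{F^+}}[\bar w\,\iota]+\int g_1\log\frac1{w_0}\,d\pi^\otimes\Big).$$

Because $\kappa\le a/\alpha$, convexity gives $-\log(1-\kappa)\le C_a\,\alpha K/N$. Apply Jensen's inequality to $w_0$ and integrate out $x_{\rm out}$. This bounds the last integral by $C_a(|F|^2+\alpha|F|)$. Summing (4) and letting $\eta\to0$ gives $D_e(a)\le J_{r,1}(a)+o(L)$. Now use (3).

*Lower bound.* Take $|R|=\lfloor\varepsilon N\rfloor$ and $e$ disjoint from $R$. Let $U,U'$ be the depth-$r$ vertices that lie in $R$. Relative entropy can only decrease if we retain just which $A_F$ occurs, if any, and $(X_U,X_{U'})$.

The outcome "none" contributes at least $-1$. On $A_F$ the density under $\mathbb P$ is at most $c_Fg_0$. The density under $\mathbb P_1$ is $c_Fg_1\tilde w$, where $\tilde w=\mathbb E_{\mu_{F^+}}[\bar w\mid x_U,x_{U'}]$. Since $\tilde w\log\tilde w\ge-1$, the contribution of $A_F$ is at least $c_F(\mathbb E_{\mu_{F^+}}[\bar w\iota]-1)$.

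In a uniform labeling of a shape, the non-root vertices fall in $R$ asymptotically independently with probability $\varepsilon$. Hence $D_e(a)\ge J_{r,\varepsilon}(a)-o(L)$. For pairs meeting $R$ we use $D_e(a)\ge0$.

It remains to remove the conditioning in (3). Independence of the names gives $I(\mathcal G_N;X_R)\le I(\mathcal G_N;X_R\mid X_{R^c})$. Compare the at most $\varepsilon N^2$ pairs meeting $R$ with independent Bernoulli($\alpha/N$) variables. This bounds the right side by $\varepsilon\alpha N(CL+2)$, which completes the proof. ∎

## 5 Two examples

### 5.1 Binary names and Hamming distance

**Model.** Fix $0<\delta<1/2$, and put $\theta=1-2\delta$ and $\Lambda=\log2-\mathcal E(\delta)$. Names are uniform on $\{\pm1\}^L$, where $L\to\infty$ and $\limsup L\Lambda/\log N<1$. Take
$$K(x,y)=\frac{2^L}{V_L}\,\mathbf 1\{d_H(x,y)\le\delta L\},$$
where $V_L=e^{L\mathcal E(\delta)+o(L)}$ is the size of the Hamming ball. Then $\sup K=o(N)$, so (1) holds. This is the binary case of the model in [2, Section 4.4], with names drawn with replacement.

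On a tree, let $(\sigma_v)$ be the symmetric $\pm1$ chain that flips across each edge with probability $\delta$. On $\mathrm{PGW}(a)$ with root $o$, let $M$ be the limit as $r\to\infty$ of the conditional mean of $\sigma_o$ given the tree and the depth-$r$ spins. With $M'$ an independent copy, define
$$\Psi_H(a)=\mathbb E\big[(1+\theta MM')\log(1+\theta MM')\big].$$

We quote two facts. First, $M=0$ a.s. if $a\theta^2<1$, while $\mathbb P(M\ne0)>0$ if $a\theta^2>1$ [9, 13]. The second is the erasure-channel case of Yu and Polyanskiy [24, Theorem 1].

* **(YP)** Fix $t\in[0,1)$ and $\varepsilon\in(0,1]$. On $\mathrm{PGW}(a)$, independently reveal each non-root spin of depth less than $r$ with probability $t$, and each spin of depth $r$ with probability $\varepsilon$. As $r\to\infty$, the conditional mean of $\sigma_o$ converges in law to a limit that does not depend on $\varepsilon$.

**Theorem 3 (Entropy rate formula).** *In this model $\mathrm{Def}_N/(NL)\to\frac12\int_0^\alpha\Psi_H(a)\,da$. In particular, if $L\sim\beta\log N$ with $0<\beta<1/\Lambda$, then $\mathcal G_N$ has entropy rate*
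$$c=\frac\alpha2-\Delta,\qquad \Delta:=\frac\beta2\int_0^\alpha\Psi_H(a)\,da, \tag{5}$$
*and $\Delta>0$ if and only if $\alpha\theta^2>1$.*

**Proof.** Call the list of $j$th letters of the names the $j$th *column*. We claim that under $\mu_F$, for a fixed tree $F$ and any vertex set $U\subseteq F$,
$$\mathrm{ent}(X_U)=L\,\mathrm{ent}(\sigma_U)+o(L). \tag{6}$$
Each column is a symmetric chain whose flip probability $\delta_L$ tends to $\delta$. The relative entropy of $\mu_F$ with respect to the product of its column marginals is $e(F)(L\mathcal E(\delta_L)-\log V_L)=o(L)$. Restricting to $U$ can only decrease it, which proves (6).

So $I(X_U;X_{U'})=L\,I(\sigma_U;\sigma_{U'})+o(L)$. The density of $(\sigma_U,\sigma_{U'})$ with respect to the product of its marginals is $1+\theta M_UM_{U'}$, where $M_U$ and $M_{U'}$ are the conditional means of the two root spins given their own sides. By (YP) with $t=0$,
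$$\lim_{r\to\infty}\lim_{N\to\infty}J_{r,\varepsilon}(a)/L=\Psi_H(a)\qquad\text{for every }0<\varepsilon\le1.$$
Apply Theorem 2, letting $N\to\infty$, then $r\to\infty$, then $\varepsilon\to0$. Finally $\mathbb EMM'=0$, so strict convexity shows that $\Psi_H(a)>0$ exactly when $M$ is not a.s. zero. ∎

### 5.2 Names on a sphere

**Model.** Take $L\sim\beta\log N$ with $0<\beta<\infty$. Names are uniform on the unit sphere of $\mathbb R^L$. Join $i$ and $j$ when $\langle X_i,X_j\rangle\ge\tau$, where $\tau$ is chosen to make the edge probability $\alpha/N$. So $K=(N/\alpha)\mathbf 1\{\langle x,y\rangle\ge\tau\}$.

Put $\rho=(1-e^{-2/\beta})^{1/2}$. The standard cap estimate is
$$\pi\{y:\langle x,y\rangle\ge t\}=(1-t^2)^{L/2}e^{o(L)}\qquad\text{for fixed }0\le t<1. \tag{7}$$
It shows that $\tau\to\rho$, and that $\langle Y_0,Y_1\rangle\to\rho$ in probability. The part of $Y_1$ orthogonal to $Y_0$ has uniform direction. By induction over a fixed tree $F$,
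$$\langle X_u,X_v\rangle\to\rho^{\,\mathrm{dist}(u,v)}\quad\text{in }\mu_F\text{-probability}. \tag{8}$$
Since $\rho^j<\rho$ for $j\ge2$, condition (1) holds.

On a tree, let $(Z_v)$ be the centered real Gaussian chain with covariance $\rho^{\,\mathrm{dist}(u,v)}$. Given a realization of $\mathrm{PGW}(a)$, write
$$\mathbb E[Z_o\mid Z_u,\ u\text{ at depth }r]=\sum_ub_uZ_u,$$
and let $m_r$ be the variance of this sum. As $r\to\infty$, $m_r$ decreases to a function $m=m(a)$ of the tree. Signal-to-noise ratios add over subtrees, so
$$\frac m{1-m}\ \stackrel d=\ \sum_{i=1}^{\mathrm{Poisson}(a)}\frac{\rho^2m^{(i)}}{1-\rho^2m^{(i)}}, \tag{9}$$
where the $m^{(i)}$ are independent copies of $m$. With $m'$ another copy, define
$$\Psi_S(a)=-\tfrac12\,\mathbb E\log(1-\rho^2mm').$$

**Theorem 4 (Entropy rate formula).** *For all $\alpha,\beta>0$, the spherical graph has entropy rate*
$$c=\frac\alpha2-\frac\beta2\int_0^\alpha\Psi_S(a)\,da. \tag{10}$$
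*We have $c<\alpha/2$ if and only if $\alpha\rho^2>1$, that is, if and only if $\alpha>1$ and $\beta<2/\log\frac\alpha{\alpha-1}$.*

The role of (YP) is taken by the next lemma, which we prove after the theorem.

**Lemma 5.**

1. *$\sum_ub_u^2\le(m_{r-1}-m_r)/(1-\rho^2)$.*
2. *Iterating (9) from any law on $[0,1]$ other than the point mass at $0$ gives convergence to the law of $m$.*
3. *$m=0$ a.s. if and only if $a\rho^2\le1$. The law of $m(a)$ is stochastically increasing and left-continuous in $a$.*

**Proof of Theorem 4.** Fix a tree $F$. Multiply its names by independent $\chi_L$-distributed radii, so that each becomes a standard Gaussian vector. This does not change $I(X_U;X_{U'})$.

The joint differential entropy is now $|F|\frac L2\log(2\pi e)-e(F)\log(N/\alpha)$. By rotation invariance and (8), the covariance is $\Sigma\otimes I_L$ with $\Sigma_{uv}\to\rho^{\,\mathrm{dist}(u,v)}$. Thus $\det\Sigma\to(1-\rho^2)^{e(F)}$. The relative entropy with respect to the Gaussian law of the same covariance is therefore
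$$e(F)\log(N/\alpha)+\tfrac L2\log\det\Sigma=o(L),$$
by the choice of $\rho$.

The same bound holds for every marginal. So every marginal has its Gaussian entropy up to $o(L)$, and
$$I(X_U;X_{U'})=L\,I(Z_U;Z_{U'})+o(L)=-\tfrac L2\log(1-\rho^2m_Um_{U'})+o(L).$$
Here $m_U$ is the variance of $\mathbb E[Z_o\mid Z_U]$, and $m_{U'}$ is its analog at the other root. The law of $m_U$ comes from $r$ iterations of (9) started at Bernoulli($\varepsilon$). Lemma 5 and Theorem 2 now finish the proof, as for Theorem 3. ∎

**Proof of Lemma 5.** (1) Given the tree, the sums $S_r=\sum b_uZ_u$ form a reverse martingale, so $\mathbb E(S_r-S_{r-1})^2=m_{r-1}-m_r$. Given $Z$ up to depth $r-1$, the variable $S_{r-1}$ is fixed, while $S_r$ has variance $(1-\rho^2)\sum b_u^2$.

(2) Starting from a law $\nu$ corresponds to observing, at each depth-$r$ vertex $u$, an independent $t_u\sim\nu$ together with
$$\tilde Z_u=\sqrt{t_u}\,Z_u+\sqrt{1-t_u}\,Z'_u,$$
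where the $Z'_u$ are independent standard Gaussians. Let $m_r^\nu\le m_r$ be the variance explained by these observations, and let $\bar t>0$ be the mean of $\nu$.

Given the tree and $Z$, the estimator $\bar t^{-1}\sum b_u\sqrt{t_u}\,\tilde Z_u$ has mean $S_r$. Its mean square distance from $S_r$ is at most $\bar t^{-1}\mathbb E\sum b_u^2$. Hence $\mathbb E(m_r-m_r^\nu)\le\bar t^{-1}\mathbb E\sum b_u^2$, which tends to $0$ by part 1.

(3) Put $s=m/(1-m)$. By (9), $\mathbb Es$ is finite, and $\mathbb Es<a\rho^2\,\mathbb Es$ unless $m=0$ a.s. This settles the case $a\rho^2\le1$.

If $a\rho^2>1$, let $T_r$ be $(a\rho)^{-r}$ times the sum of the $Z_u$ at depth $r$. Then $\mathbb ET_rZ_o=1$, while $\mathbb ET_r^2=\sum_{k=0}^r(a\rho^2)^{-k}$ is bounded. By Cauchy–Schwarz $\mathbb Em_r\ge1/\mathbb ET_r^2$, so $\mathbb Em>0$.

Monotonicity follows by thinning the tree. The left limit of the law at $a$ solves (9). It is nonzero when $a\rho^2>1$, and then part 2 identifies it. ∎

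### 5.3 Removing the vertex numbers

In both examples the unlabelled graph has entropy rate
$$c-1+\mathbb E\frac1{|\mathrm{PGW}(\alpha)|},\qquad\text{where }1/\infty=0.$$

To see this, note that by exchangeability its entropy is $\mathrm{ent}(\mathcal G_N)-\log N!+\mathbb E\log|\mathrm{Aut}\,\mathcal G_N|$. If there are $n$ components, of which $n_T$ have shape $T$, then
$$\prod_Tn_T!\ \le\ |\mathrm{Aut}\,\mathcal G_N|\ \le\ N^n\prod_v\deg(v)!\,.$$
By (L1), $\mathbb En/N\to\mathbb E[1/|\mathrm{PGW}(\alpha)|]$, and finitely many tree shapes account for all but an arbitrarily small part of this limit. Apply Jensen's inequality on the left and the moment bounds for degrees on the right.

## 6 Local upper bounds

In this section the names are visible. A *model* means any sequence of random $N$-vertex graphs with distinct names of length $O(\log N)$ from a fixed alphabet, whose mean degree tends to a finite $\alpha$.

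### 6.1 A bound for all models

Fix $r$ and $k$. A *window rule* looks at the unlabelled ball $B_r(o)$ around a uniform vertex $o$. Using this ball and independent randomness, it selects a set $U$ of at most $k$ of its vertices. Write $\mathrm{Win}_N(U)$ for the entropy of the subgraph induced on $U$, with its names. Conventions about which edges to record, or about marking the root, change this by $O(1)$.

A *local bound* is an upper bound on the entropy rate that is valid for all models and depends only on:

* the limiting mean degree;
* the local weak limit of the unlabelled graph;
* the window entropies, each up to $o(\log N)$.

Any bound of the form $\lim_k\lim_N\mathrm{Win}_N(U_k)/(k\log N)$, as sought in [2, Section 6], is of this kind.

Here is a local bound. Give the vertices independent uniform times in $[0,1]$. If $|B_r(o)|\le k$, let $U_{r,k}$ consist of the vertices of $B_r(o)$ earlier than $o$. Otherwise let it be empty. Put
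$$c_{\rm loc}=\frac\alpha2-1+\inf_{r,k}\ \limsup_{N\to\infty}\frac{\mathrm{Win}_N(U_{r,k}\cup\{o\})-\mathrm{Win}_N(U_{r,k})}{\log N}.$$

**Proposition 6.** *Every model has entropy at most $(c_{\rm loc}+o(1))N\log N$.*

**Proof.** Numbering the vertices uniformly at random adds $\log N!$ to the entropy, because the names are distinct. By subadditivity and concavity, the numbered graph without names has entropy at most $(\alpha/2+o(1))N\log N$.

Given that graph and the times, reveal the names in time order. By the chain rule, their entropy is at most $N$ times the entropy of the name of $o$ given the window $U_{r,k}$. This last entropy is at most $\mathrm{Win}_N(U_{r,k}\cup\{o\})-\mathrm{Win}_N(U_{r,k})+O(1)$. ∎

### 6.2 The ordered Hamming model

**Model.** Take the model of Section 5.1 with $L\sim\beta\log N$ and $0<\beta<1/\Lambda$. Give vertex $i$ the visible name $(i,X_i)$. This is the "ordered" convention of [2], and it makes the names distinct.

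The entropy is $NL\log2+\binom N2\mathbb E\,\mathcal E(\alpha K(X_1,X_2)/N)$, so the rate is
$$c^{\rm ord}=\beta\log2+\tfrac\alpha2(1-\beta\Lambda).$$

**Theorem 7.** *Let $\Delta$ be as in (5).*

1. *The ordered Hamming model has $c_{\rm loc}=c^{\rm ord}+\Delta$.*
2. *There is another model with entropy rate $c^{\rm ord}+\Delta$ that has the same limiting mean degree, the same local weak limit, and the same value of $\lim\mathrm{Win}_N(U)/\log N$ for every window rule.*

*Hence $c_{\rm loc}$ is the best local bound for the ordered Hamming model, and some local bound is sharp for it if and only if $\alpha\theta^2\le1$.*

**Proof.** For every length $L$ allowed in Section 5.1,
$$\mathrm{ent}(\mathcal G_N\mid X)=\binom N2\mathcal E(\alpha/N)-\tfrac\alpha2NL\Lambda+o(NL).$$
Combining this with Theorem 3 gives
$$\frac{\mathrm{ent}(X\mid\mathcal G_N)}{NL}\to h:=\log2-\frac{\alpha\Lambda}2+\frac12\int_0^\alpha\Psi_H(a)\,da. \tag{11}$$
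Note that $c^{\rm ord}+\Delta=\alpha/2+\beta h$, and that $h$ does not depend on how fast $L$ grows.

*The second model.* Let $\mathcal G'$ be the Hamming graph with the same $\alpha,\delta$ and hidden names $X'$ of the shorter length $L'=\lceil\sqrt L\rceil$. Given $\mathcal G'$, take $L$ independent samples from the conditional law of the first column of $X'$. Use them as the columns of new strings $X^*_i\in\{\pm1\}^L$. The second model is $\mathcal G'$ with the names $(i,X_i^*)$.

The columns of $X'$ are exchangeable given $\mathcal G'$. By subadditivity, Theorem 3 and (11), the second model has entropy at least
$$\mathrm{ent}(\mathcal G')+\frac L{L'}\,\mathrm{ent}(X'\mid\mathcal G')=\Big(\frac\alpha2+\beta h+o(1)\Big)N\log N. \tag{12}$$

*The windows agree.* We show that in both models
$$\mathrm{Win}_N(U)/\log N\to\mathbb E|U|+\beta\,\mathbb E\,\mathrm{ent}(\sigma_U), \tag{13}$$
where the expectations are over $\mathrm{PGW}(\alpha)$ and the rule.

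Restrict the ball to a finite list of trees of total probability at least $1-\eta$. Recording its shape and the position of $U$, or the outcome "other", costs $O(1)$ entropy. The outcome "other" contributes $O(\eta\log N)$.

Given a listed shape, exchangeability shows that the vertex numbers are uniform, distinct and independent of the strings. They contribute $|U|\log N+O(1)$. It remains to show that, given $A_F$, the strings on $U$ have entropy $L\,\mathrm{ent}(\sigma_U)+o(L)$. For the Hamming model this follows from (L1) and (6).

For the second model, each column of $X_U^*$ given $A_F$ has the law of a column of $X'_U$ given $A_F$. That law tends to the law of $\sigma_U$, so subadditivity gives the upper bound. For the lower bound,
$$\mathrm{ent}(X^*_U\mid A_F)\ \ge\ \mathrm{ent}(X_U^*\mid\mathcal G',A_F)\ \ge\ \frac L{L'}\,\mathrm{ent}(X'_U\mid\mathcal G',A_F).$$
The empirical distribution of the columns of $X'_U$ has entropy $O(\log L')$. Given that distribution, $X'_U$ is a uniform arrangement of its columns, whatever $\mathcal G'$ is. Therefore
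$$\mathrm{ent}(X'_U\mid\mathcal G',A_F)\ \ge\ \mathrm{ent}(X'_U\mid A_F)-O(\log L')=L'\,\mathrm{ent}(\sigma_U)+o(L').$$
This proves (13).

The two models thus have the same $c_{\rm loc}$. By (12) and Proposition 6, both parts of the theorem follow once we show $c_{\rm loc}\le\alpha/2+\beta h$.

*Evaluating the bound.* On $\mathrm{PGW}(\alpha)$ with uniform times, let $h_r^+$ be the entropy of $\sigma_o$ given the tree, the times and the earlier spins within distance $r$. Let $h_r^-$ be its entropy when all depth-$r$ spins are given as well. Letting $k\to\infty$ in (13) gives $c_{\rm loc}\le\alpha/2+\beta h_r^+$.

Expand $\mathrm{ent}(X\mid\mathcal G_N)$ by the chain rule in time order. In the term for $v$, condition also on all names at distance at least $r$ from $v$. If $B_r(v)$ is a fixed tree, then by (L2) the graph and the names outside the ball supply only $O(1)$ further information about $X_v$. So (L1), (6) and (11) give $h\ge h_r^-$.

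Finally, condition on the time $t$ of the root, and apply (YP) with $\varepsilon=t$ and with $\varepsilon=1$. This gives $h_r^+-h_r^-\to0$. ∎

## 7 A code for the spherical graph

We return to Section 5.2, with the names hidden. The parameters are known to encoder and decoder. Running time counts arithmetic operations, and length is measured in nats.

**Theorem 8.** *For fixed $\alpha,\beta,\eta>0$ there is a lossless code for the spherical graph $\mathcal G_N$, with a randomized polynomial-time encoder and a polynomial-time decoder, whose mean length is at most $(c+\eta)N\log N$ for large $N$. Here $c$ is given by (10).*

The code estimates the names from the edges already sent, so we first solve that estimation problem.

### 7.1 What can be estimated

Fix $0<a\le\alpha$. Regard $X$ as an $N\times L$ matrix and put $\Gamma=XX^\top$. For square matrices write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and use the normalized norm
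$$\|A\|^2=\frac L{N^2}\|A\|_F^2 .$$

Fix $r\ge1$. If $B_r(v)$ in $\mathcal G^a$ is a tree, put $\hat X_v=\sum b_uX_u$, with the coefficients of Section 5.2 for that tree. Otherwise put $\hat X_v=0$. Thus $\hat X=WX$ for a matrix $W$ computable from the graph. Put $\hat\Gamma=\hat X\hat X^\top$.

Let $\xi_j$ consist of $X_j$ and the thinning variables of the pairs $ij$ with $i<j$. The $\xi_j$ are independent, and resampling $\xi_j$ changes only $X_j$ and the edges at $j$. The Efron–Stein inequality and the moment bounds for balls give:

* **(L3)** Let $f_v$ be a function of the named ball of fixed radius around $v$, with values in a Euclidean space and norm bounded by a fixed polynomial in the size of the ball. Then $\sum_vf_v$ has total variance $O(N)$.

By (L1), (8) and rotation invariance, $\mathbb E\hat X^\top\hat X=(N/L)(\mathbb Em_r+o(1))I_L$. So (L3) gives $\|\hat\Gamma\|\to\mathbb Em_r$ in mean square, and $\mathbb E\|\hat X\|_{\rm op}^2=O(N/L)$. Likewise $\|\Gamma\|\to1$ in mean square, and $\mathbb E\|X\|^2_{\rm op}=O(N/L)$.

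**Lemma 9.** *Uniformly over symmetric matrices $H=H(\mathcal G^a)$ with $\|H\|\le2$,*
$$\mathbb E\|H-\Gamma\|^2=1-(\mathbb Em_r)^2+\mathbb E\|H-\hat\Gamma\|^2+o(1).$$

**Proof.** Put $V=(L/N)H(X+\hat X)$, so that $\mathbb E\sum_v|V_v|^2=O(N)$. We must show that
$$\frac L{N^2}\langle H,\Gamma-\hat\Gamma\rangle=\frac1N\sum_v\langle X_v-\hat X_v,V_v\rangle$$
has mean $o(1)$.

Obtain $V'_v$ from $V_v$ by omitting the terms indexed by $u\in B_{2r}(v)$. By Cauchy–Schwarz and the moment bounds,
$$\mathbb E\sum_v|V_v-V'_v|^2\le4L\,\mathbb E\max_v\sum_{u\in B_{2r}(v)}|X_u+\hat X_u|^2=O(L\sqrt N).$$
The direction $e_v$ of $V'_v$ depends only on the graph and on names at distance at least $r$ from $v$. It now suffices to show $\mathbb E\langle X_v-\hat X_v,e_v\rangle^2\to0$ uniformly in $v$. By the moment bounds and (L2), we may work under $\mu_F$ for a fixed tree $F$, with $e_v$ fixed given the depth-$r$ names.

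By (8) and the definition of the $b_u$, the inner product of $X_v-\hat X_v$ with each depth-$r$ name tends to $0$. The Gram matrix of those names has a nonsingular limit, so the projection of $X_v-\hat X_v$ on their span tends to $0$. The remaining component is conditionally rotation invariant in dimension $L-O(1)$. Its inner product with $e_v$ therefore has mean square $O(1/L)$. ∎

Lemma 9 says that the error cannot be asymptotically smaller than $1-(\mathbb Em)^2$. This value can be approached efficiently.

**Proposition 10.** *For each $\eta>0$ there is a positive semidefinite $H=H(\mathcal G^a)$, computable in deterministic polynomial time, with $\|H\|\le2$ and*
$$\limsup_N\mathbb E\|H-\Gamma\|^2\le1-(\mathbb E\,m(a))^2+\eta .$$

We use the following lemma, proved in the Appendix. Write $K^\ell$ for the $\ell$-step transition density.

**Lemma 11.** *Let $\ell$ be a sufficiently large fixed even integer. Let $\bar P$ have zero diagonal and off-diagonal entries $K^\ell(X_u,X_v)/N$. There are constants $\lambda_1\to\rho$, and random $\zeta_N\ge0$ with $\mathbb E\zeta_N\le\rho^{2\ell}+o(1)$, such that*
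$$\bar P-\mathbf 1\mathbf 1^\top/N\ \preceq\ \lambda_1^\ell\,(L/N)\,\Gamma+\zeta_NI .$$

### 7.2 Proof of Proposition 10

We prove the bound with $13\eta$ in place of $\eta$, where $\eta<1$. Write $\bar m=\mathbb E\,m(a)$.

*Parameters.* By Lemma 5(3), choose $\varepsilon>0$ with $(1-\varepsilon)\,\mathbb E\,m((1-\varepsilon)a)\ge\bar m-\eta$. Choose $\ell$ as in Lemma 11 with $\rho^\ell\le\eta$. Next choose a large $s$, specified below, and finally a large $r$.

Let $S$ be the last $\lfloor\varepsilon N\rfloor$ vertices. In this proof, matrices are indexed by $S^c$ and are extended by zeros when necessary. Compute $W$ from the graph induced on $S^c$, and replace by zero every row with $\sum b_u^2>s^{-2}$. Put
$$q=(1-\varepsilon)\,\mathbb E\Big[m_r;\ \sum b_u^2\le s^{-2}\Big],$$
evaluated on $\mathrm{PGW}((1-\varepsilon)a)$. By Lemma 5(1) we can take $r$ so large that $q\ge\bar m-2\eta$.

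For distinct $u,v\in S^c$, count the paths of length $\ell$ from $u$ to $v$ whose internal vertices lie in $S$. Divide by
$$N\,|S|(|S|-1)\cdots(|S|-\ell+2)\,(a/N)^\ell,$$
which tends to a positive constant, and call the result $P_{uv}$. Set $P_{uu}=0$. With $\mathcal D=(\xi_j)_{j\notin S}$, we have $\mathbb E[P\mid\mathcal D]=\bar P$ on $S^c$.

*The program.* Find $T\succeq0$, with all $T_{vv}\le2$, such that $H=WTW^\top$ satisfies
$$\sum_vH_{vv}^2\le2N,\qquad\|H\|^2\le q^2+\eta,\qquad\langle H,P-\mathbf 1\mathbf 1^\top/N\rangle\ge N\rho^\ell(q^2-\eta). \tag{14}$$
These constraints are convex.

Try $T=\Gamma$, restricted to $S^c$. At the ends $u,v$ of a counted path hang asymptotically independent $\mathrm{PGW}((1-\varepsilon)a)$ trees. If both rows are retained, (8) shows that $H_{uv}$ is asymptotic to $\rho^\ell m_rm_r'$. So by (L1) and (L3), in probability,
$$\langle H,P\rangle/N\to\rho^\ell q^2,\qquad\|H\|\to q,\qquad\sum_vH_{vv}^2/N\le1+o(1).$$
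Also $\langle H,\mathbf 1\mathbf 1^\top\rangle=|\sum_v(WX)_v|^2$ has mean $O(N)$, by (L3) and symmetry.

With probability $1-o(1)$, then, the constraints (14) hold with room to spare. Adding a small multiple of the identity to $T$ shows that the feasible set contains a ball of radius $N^{-O(1)}$. The ellipsoid method [11] then finds a feasible point in polynomial time. If it fails, set $T=0$.

*The solution does not overfit.* We claim that
$$|\mathbb E\langle H,P-\bar P\rangle|\le C(a,\varepsilon,\ell)\,s^{-1/8}N. \tag{15}$$

Given everything so far, draw a centered Gaussian vector $f$ with covariance $T+s^2I$. Comparing with the Gaussian law of covariance $s^2I$ gives
$$I(f;\xi_S\mid\mathcal D)\le\frac{\mathbb E\,\mathrm{tr}\,T}{2s^2}\le\frac N{s^2}.$$
Marton's inequality [18] says that a law at relative entropy $D$ from a product law on $n$ coordinates can be coupled to it with at most $\sqrt{nD/2}$ disagreements on average. So there is a copy $\xi'_S$ of $\xi_S$, independent of $(\mathcal D,f)$, that differs from $\xi_S$ in at most $N/s$ coordinates on average.

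Form $P'$ from $(\mathcal D,\xi'_S)$, and put $g=Wf$. Since $W$ is a function of $\mathcal D$, the terms involving $s^2WW^\top$ cancel, and
$$\mathbb E\langle H,P-\bar P\rangle=\mathbb E\,g^\top(P-P')g.$$

Let $n_u$ be the number of counted paths that end at $u$ and lie in exactly one of the two graphs. Then $|g^\top(P-P')g|\le C\sum g_u^2n_u$. Each such path contains a vertex $j$ with $\xi_j\ne\xi_j'$. Path counts at a vertex have bounded moments in both graphs. Two applications of Cauchy–Schwarz give
$$\mathbb E\sum n_u\le CNs^{-1/2},\qquad\mathbb E\sum n_u^2\le\Big(\mathbb E\sum n_u\Big)^{1/2}\Big(\mathbb E\sum n_u^3\Big)^{1/2}\le CNs^{-1/4}.$$
The conditional variance of $g_u$ is at most $H_{uu}+1$, so $\mathbb E\sum g_u^4\le18N$. A third application proves (15). Its constant does not involve $r$, so we may choose $s$ to make the right side at most $\eta\rho^\ell N$.

*Conclusion.* Combine (14), (15) and Lemma 11, using $H\succeq0$ and $\mathrm{tr}\,H\le2N$. This gives
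$$\frac L{N^2}\,\mathbb E\langle H,\Gamma\rangle\ge q^2-2\eta-2\rho^\ell-o(1)\ge q^2-4\eta-o(1).$$
Hence $\mathbb E\|H-\Gamma\|^2\le1-q^2+9\eta+o(1)\le1-\bar m^2+13\eta+o(1)$. ∎

### 7.3 Proof of Theorem 8

*The code.* Assign the edges independently and uniformly to $n$ batches, where $n$ is a large constant. The first $j$ batches together have the law of $\mathcal G^a$ with $a=j\alpha/n$.

From these batches, encoder and decoder both compute the matrix $H$ of Proposition 10, with a small accuracy parameter $\eta'$. They also compute a best approximation $QQ^\top$ to $H$ of rank at most $L$, where $Q$ is $N\times L$. For $j=0$ take $Q=0$. Each vertex $u$ lists all vertices $v$ in increasing order of the angle between $Q_u$ and $Q_v$. Ties are broken by number, and the angle is $\pi$ if either vector is zero.

To send the next batch, write in unary, for each $u$, the number of its edges $uv$ with $v>u$. For each such edge, write the rank of $v$ in the list of $u$. A prefix code for integers does this in length $\log(\text{rank})+O(\log\log N)$.

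Fix a small $\gamma>0$. We show that the mean logarithm of the rank is at most
$$\big(1-\beta\Psi_S(a)+O(\gamma)\big)\log N, \tag{16}$$
with an implied constant depending only on $\alpha,\beta,n$. A batch has $\sim\alpha N/(2n)$ edges on average, and $\Psi_S$ is bounded and monotone. So (16) proves the theorem, on taking $n$ large and then $\gamma$ small. The case $a=0$ is trivial.

*Most directions are right.* By Lemma 9 and Proposition 10, for large fixed $r$ we have $\limsup\mathbb E\|H-\hat\Gamma\|^2\le2\eta'$. Also $\|QQ^\top-\hat\Gamma\|\le2\|H-\hat\Gamma\|$.

The Powers–Størmer inequality [21] bounds $\|A^{1/2}-B^{1/2}\|_F^2$ by the trace norm of $A-B$, for $A,B\succeq0$. As in [17, Lemma 3.1], it yields an orthogonal matrix $O$ with
$$\|Q-\hat XO\|_F^2\le\sqrt{2L}\,\|QQ^\top-\hat\Gamma\|_F=\sqrt2\,N\,\|QQ^\top-\hat\Gamma\|.$$

Call $v$ *regular* if $\hat X_v\ne0$ and $|B_{2r}(v)|\le D$. Call it *good* if, in addition, the angle between $Q_v$ and $\hat X_vO$ is at most $\gamma$. Choose $\eta'$ small, then $r$, then $D$ large. The mean number of vertices that have $|\hat X_v|\ge\gamma$ but are not good is then at most $\gamma^2N$.

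*Few vertices share a direction.* Fix $\vartheta\in[\arccos\rho,\pi/2]$ and a unit vector $e$. Let $Z$ count the regular $v$ for which $\hat X_v$ is within angle $\vartheta$ of $e$. At least $(Z-kD)_+^k$ ordered $k$-tuples of these vertices have disjoint $r$-balls.

Under $\mu_F$, the vectors $\hat X_v$ belonging to disjoint trees are independent and rotation invariant. Summing over forests and using (7), the mean number of such tuples is at most $(N^{1+o(1)}\sin^L\vartheta)^k$. Since $\sin^L\vartheta\ge N^{-1+o(1)}$, Markov's inequality gives
$$\mathbb P\big(Z>N^{1+\gamma}\sin^L\vartheta\big)\le N^{-\gamma k+o(1)}.$$

The sphere has a $\gamma$-net of size $N^{O(1)}$. Taking $k$ large, with probability $1-o(1)$ we have $Z\le N^{1+\gamma}\sin^L\vartheta$ for every $e$ in the net and every $\vartheta$ in a fixed grid of mesh $\gamma$.

On this event, each $Q_v$ is within angle $\vartheta-2\gamma$ of $Q_u$ for at most $N^{1+\gamma}\sin^L\vartheta$ good vertices $u$. Sum over $v$. It follows that, apart from $O(N^{1-\gamma})$ exceptions, each good $u$ has at most $N^{1+2\gamma}\sin^L\vartheta$ vertices within angle $\vartheta-2\gamma$ in its list, for every grid value $\vartheta$.

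*The cost of an edge.* Condition on $uv$ being in the next batch. By (L1) and (8),
$$\big(|\hat X_u|^2,\ |\hat X_v|^2,\ \langle\hat X_u,\hat X_v\rangle\big)\ \stackrel d\longrightarrow\ (m_r,\ m_r',\ \rho\,m_rm_r'),$$
with $m_r,m_r'$ independent. When both are positive, the angle $\vartheta_{uv}$ between $\hat X_u$ and $\hat X_v$ therefore has limiting squared sine $1-\rho^2m_rm_r'$.

If $u$ and $v$ are good and $u$ is not exceptional, then outside an event of vanishing probability the rank is at most
$$N^{1+2\gamma}\sin^L\big(\min(\vartheta_{uv}+5\gamma,\ \pi/2)\big).$$
We use this bound when also $|\hat X_u|,|\hat X_v|\ge\gamma$, and otherwise bound the rank by $N$. If either norm is below $\gamma$, this loses only $O(\gamma^2L)$ in the logarithm. By Cauchy–Schwarz, the remaining cases involve $O(\gamma N)$ edges on average.

So the mean logarithm of the rank is at most
$$\log N+\tfrac L2\,\mathbb E\log(1-\rho^2m_rm_r')+O(\gamma\log N).$$
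Since $m_r\ge m$, this proves (16). ∎

## 8 Open problems

Theorem 2 applies to the Hamming model over any finite alphabet, but we have matched its two bounds only for two letters. For large alphabets, reconstruction from all depth-$r$ letters is possible below the Kesten–Stigum threshold, whereas reconstruction from a sufficiently sparse sample of them is not [15]. What is the names-erased rate there, and can an efficient code attain it?

Theorem 7 concerns window *entropies*. The window *distributions* of our two models need not be close in total variation. Can the second model be chosen to match those as well?

Finally, our code is built for one family of models. A single efficient code that is optimal across a wide class of kernels would be a substantial step toward the general-purpose algorithms proposed in [2].

## Appendix: proof of Lemma 11

By the Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials, $K$ acts on spherical harmonics of degree $k$ with eigenvalue
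$$\lambda_k=\mathbb E\big(t+i\sqrt{1-t^2}\,\omega\big)^k .$$
Here $t=\langle Y_0,Y_1\rangle$, and $\omega$ is one coordinate of an independent uniform unit vector in $\mathbb R^{L-1}$.

Thus $\lambda_1\to\rho$, and $|\lambda_k|\le\mathbb E\chi^{k/2}$ with $\chi=t^2+(1-t^2)\omega^2\le1$. Since $\chi\to\rho^2$ in probability, $\sup_{k\ge2}|\lambda_k|\le\rho^2+o(1)$.

Choose $c_1>0$ so small that $k_0=\lfloor c_1L\rfloor$ satisfies $\binom{L+k_0}{k_0}\le N^{1/4}$. This bounds the total multiplicity of the degrees up to $k_0$. By (7), for fixed $\chi_0\in(\rho^2,1)$ the probability that $\chi>\chi_0$ is at most a negative power of $N$. So $|\lambda_k|\le N^{-c_2}$ for all $k>k_0$, for some $c_2>0$.

The squared eigenvalues, counted with multiplicity, sum to $\iint K^2=N/\alpha$. Hence, for large even $\ell$,
$$\mathrm{tr}\,K^\ell\le N^{1/4}+\frac N\alpha N^{-c_2(\ell-2)}\le2N^{1/4}.$$

Expanding in harmonics,
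$$K^\ell(x,y)=1+\lambda_1^\ell L\langle x,y\rangle+\langle\psi(x),\psi(y)\rangle,$$
where $\psi$ collects the degrees $k\ge2$ and takes values in a Hilbert space. By rotation invariance, $|\psi(x)|^2\le2N^{1/4}$ for every $x$.

Let $\zeta_N$ be the operator norm of the matrix $\big(\langle\psi(X_u),\psi(X_v)\rangle/N\big)$. It equals the operator norm of $N^{-1}\sum_u\psi(X_u)\otimes\psi(X_u)$. The mean of this operator has norm at most $\rho^{2\ell}+o(1)$. Its mean square Hilbert–Schmidt distance from its mean is at most $4N^{-1/2}$. So $\mathbb E\zeta_N\le\rho^{2\ell}+o(1)$.

Deleting the nonnegative diagonal of $\big(K^\ell(X_u,X_v)/N\big)$ can only lower that matrix in the semidefinite order, and the lemma follows. ∎
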